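# Beyond $p$-robustness: vertex-patch multigrid with an asymptotically exact algebraic error estimator on uniformly refined simplicial meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multigrid solver of Miraçi, Papež, and Vohralík carries an estimator that is equivalent to the algebraic error, independently of the polynomial degree. We ask whether the ratio of estimator to error can tend to one as the degree grows, or equivalently whether the contraction factor can tend to zero. We consider conforming finite elements on uniform refinements of an arbitrary simplicial mesh in dimension $d\le3$, with a diffusion tensor that is constant on each coarse element. The degree is at least $p_0$ on every level, including the coarsest. The answer depends on how the patch solutions are combined. With one block Gauss–Seidel sweep per level, in any order, the V-cycle has contraction factor $O(p_0^{-\gamma})$ for some $\gamma>0$, uniformly in the number of levels. For a constant tensor every $\gamma<1/2$ is admissible, and a one-dimensional example excludes $\gamma>1/2$. Weighted restricted additive Schwarz smoothing with optimal step-sizes attains the same rate when the weights act on Bernstein coefficients. This holds for the V-cycle with a fixed number of levels and, for large $p_0$, for the W-cycle uniformly in the number of levels. In contrast, for block-Jacobi smoothing of the Laplacian with $d\in\{2,3\}$, the contraction factor is asymptotically at least $1/d$.

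**Key words.** multigrid method, a posteriori error estimate, asymptotic exactness, vertex patches, Bernstein basis, discrete Caccioppoli inequality

**AMS subject classifications.** 65N55, 65N30, 65F10, 65N15

## 1. Introduction

Smoothers based on vertex patches prevent multigrid methods from deteriorating as the polynomial degree $p$ increases. Miraçi, Papež, and Vohralík [17] combine such a smoother with a line search on each level. The algebraic errors $e^i$ and $e^{i+1}$ before and after one cycle then satisfy, in the energy norm,

$$\|e^{i+1}\|_{\mathcal K}^2=\|e^i\|_{\mathcal K}^2-(\eta^i_{\rm alg})^2 \tag{1.1}$$

with a computable estimator $\eta^i_{\rm alg}$. They prove that $\eta^i_{\rm alg}$ captures at least a fixed fraction of the error, independently of $p$.

Their experiments suggest that more may be true. In [17, Table 5], with $J=4$ and $p=1,3,6,9$, the adaptive block-Jacobi solver takes $9,6,6,6$ iterations. The variant with weighted restricted additive Schwarz (wRAS) smoothing, which is not analyzed there, takes $9,7,4,3$. This leads to our question: *can the estimator in (1.1) capture the whole error as $p\to\infty$?* If so, a single cycle with one smoothing step per level becomes an exact solver in the limit.

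We answer this question for uniformly refined simplicial meshes and a diffusion tensor $\mathcal K$ that is constant on each coarse element. Unlike [17], we allow a degree $p_0>1$ on the coarsest mesh. Our main result concerns patch corrections that are applied one after another. In this case

$$\eta^i_{\rm alg}\le\|e^i\|_{\mathcal K}\le\big(1+Cp_0^{-2\gamma}\big)^{1/2}\eta^i_{\rm alg},\qquad \|e^{i+1}\|^2_{\mathcal K}\le\frac{C}{C+p_0^{2\gamma}}\,\|e^i\|^2_{\mathcal K}, \tag{1.2}$$

where $C$ and $\gamma>0$ do not depend on the degrees, the number of levels, or the order of the patches. For constant $\mathcal K$, any $\gamma<1/2$ is allowed on any Lipschitz polytope. The second bound has the form of the classical estimate $C/(C+m)$ for $m$ smoothing steps of Braess and Hackbusch [3]; see also Brenner [5]. Here a power of the degree takes the place of $m$.

We obtain the same rate for wRAS smoothing with stable weights, for V-cycles of fixed depth and, when $p_0$ is large, for W-cycles of any depth. We also construct such weights. Finally, we show that the block-Jacobi estimator of [17] is not asymptotically exact for the Laplacian in two and three dimensions, even with a high-order coarse solve.

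The theory of $p$-robust patch methods goes back to Pavarino [20] for tensor-product elements and to Schöberl et al. [21] for simplices. Multilevel versions appear in [16, 17], in Innerberger et al. [11] for locally refined meshes, and in Hilbert, Miraçi, and Praetorius [10]. Li and Zheng [15] treat variable degrees. These results give bounds independent of $p$, but no improvement with $p$. Such an improvement was observed numerically for multiplicative patch smoothers on Cartesian meshes by Witte, Arndt, and Kanschat [22] and by Cui et al. [7]. We know of no earlier proof of it on simplicial meshes.

The main difficulty is that the overlap of two patches is one element wide, and multiplication by a cutoff function raises the degree. Interior estimates based on superapproximation, as in Nitsche and Schatz [19], gain a power of the mesh size divided by the overlap, which is of no use here. We replace the cutoff by a first-order differential operator that preserves the degree and all patch spaces. Kato's theory of fractional powers [13] then yields a localized energy that is stable, up to lower-order terms, under every patch solve.

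Section 2 fixes the setting, and section 3 explains the mechanism. The solvers and the estimator are defined in sections 4 and 5. Section 6 states the results, which are proved in sections 7 and 8. Section 9 concludes.

## 2. Setting

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz polytope with a matching simplicial mesh $\mathcal T_0$. Let $f\in L^2(\Omega)$, and let $\mathcal K$ be symmetric positive definite and constant on each element of $\mathcal T_0$. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the $L^2(D)$ product and norm, and we omit $D=\Omega$. The energy product and norm are

$$\langle u,v\rangle_D:=(\mathcal K\nabla u,\nabla v)_D,\qquad \|v\|_{\mathcal K}:=\langle v,v\rangle^{1/2}.$$

Unless stated otherwise, orthogonality and adjoints refer to $\langle\cdot,\cdot\rangle$.

### 2.2. A hierarchy of meshes and spaces

Let $\mathcal T_0,\dots,\mathcal T_J$, $J\ge1$, be nested matching simplicial meshes with vertex sets $\mathcal V_j$. For degrees $1\le p_0\le p_1\le\dots\le p_J$, set

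$$V_j:=\mathbb P_{p_j}(\mathcal T_j)\cap H^1_0(\Omega).$$

The discrete solution $u_J\in V_J$ satisfies $\langle u_J,v\rangle=(f,v)$ for all $v\in V_J$.

Every vertex $\mathbf a\in\mathcal V_j$, including those on $\partial\Omega$, has a hat function $\psi_{j,\mathbf a}$, an open patch $\omega_j^{\mathbf a}$, and a local space

$$V_j^{\mathbf a}:=\mathbb P_{p_j}(\mathcal T_j)\cap H_0^1(\omega_j^{\mathbf a}).$$

We denote by $P_{j,\mathbf a}$ the orthogonal projection of $H^1_0(\Omega)$ onto $V_j^{\mathbf a}$. For an approximation $u$ with error $e=u_J-u$, the function $P_{j,\mathbf a}e$ is computed by a patch problem whose right-hand side is the residual $(f,\cdot)-\langle u,\cdot\rangle$.

## 3. Motivation: Oscillation of the levelwise error components

As in [17, section 3], every $e\in V_J$ has the orthogonal decomposition

$$e=\sum_{j=0}^J\tilde e_j,\qquad \tilde e_j\in V_j,\qquad \tilde e_j\perp V_{j-1}\quad(j\ge1). \tag{3.1}$$

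When $p_{j-1}$ is large, $\tilde e_j$ oscillates on a scale much smaller than a patch. One therefore expects the remainder $\tilde e_j-P_{j,\mathbf a}\tilde e_j$ to have little energy in $\omega_j^{\mathbf a}$, except near the faces where $\psi_{j,\mathbf a}$ vanishes.

Weighting by $\psi_{j,\mathbf a}$ should suppress these layers, and so should successive solves on the neighboring patches. Plain summation behaves differently. It corrects an error inside an element $d+1$ times, and an error concentrated at a lower-dimensional face fewer times. No single step-size can compensate for both. Sections 7 and 8 make these expectations rigorous.

## 4. Multilevel solvers

A *line search* along $\rho\ne0$ replaces the current approximation $u$ by $u+\lambda\rho$, where

$$\lambda:=\frac{(f,\rho)-\langle u,\rho\rangle}{\|\rho\|_{\mathcal K}^2}.$$

This step-size minimizes the energy norm of the new error. If $\rho=0$, nothing is done.

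**Definition 4.1 (stable weights).** *Linear maps $W_{j,\mathbf a}:V_j\to V_j^{\mathbf a}$ are weights with stability constant $\Lambda\ge1$ if, for $1\le j\le J$, we have $\sum_{\mathbf a\in\mathcal V_j}W_{j,\mathbf a}=I$ and*

$$\|\nabla W_{j,\mathbf a}v\|\le\Lambda\Big(\|\psi_{j,\mathbf a}^{1/2}\nabla v\|+p_j^{-1}\|\nabla v\|_{\omega_j^{\mathbf a}}+\operatorname{diam}(\omega_j^{\mathbf a})^{-1}\|v\|_{\omega_j^{\mathbf a}}\Big)\quad\forall v\in V_j. \tag{4.1}$$

We have two examples in mind.

- The *Lagrange weights* of [16, 17] multiply the value of $v$ at each Lagrange node $\xi$ by $\psi_{j,\mathbf a}(\xi)$. They give a weighted form of the method of Cai and Sarkis [6].
- The *Bernstein weights* multiply the Bernstein–Bézier coefficient of $v$ at each domain point $\xi$ by $\psi_{j,\mathbf a}(\xi)$; see section 7.2.

**Definition 4.2 (multilevel solvers).** *Let $e$ always denote the error of the current approximation. One V-cycle leads from $u_J^i$ to $u_J^{i+1}$ as follows.*

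1. *Add to the approximation the orthogonal projection of $e$ onto $V_0$.*
2. *For $j=1,\dots,J$, perform one smoothing step. Its type is the same on all levels and is one of the following:*
   - *(bJ) a line search along $\sum_{\mathbf a\in\mathcal V_j}P_{j,\mathbf a}e$;*
   - *(wRAS) a line search along $\sum_{\mathbf a\in\mathcal V_j}W_{j,\mathbf a}P_{j,\mathbf a}e$;*
   - *(bGS) for each $\mathbf a\in\mathcal V_j$ in turn, in an arbitrary fixed order, a line search along $P_{j,\mathbf a}e$.*

*The W-cycle of level $0$ is step 1. The W-cycle of level $j\ge1$ consists of two W-cycles of level $j-1$ followed by one smoothing step on level $j$.*

Step 1 and the steps of (bGS) are line searches with $\lambda=1$. The V-cycle with (bJ) and $p_0=1$ is the solver of [17, Definition 4.1]. With $e^i:=u_J-u_J^i$, the *contraction factor* of a cycle is

$$\alpha:=\sup_{0\ne e^i\in V_J}\frac{\|e^{i+1}\|_{\mathcal K}}{\|e^i\|_{\mathcal K}}.$$

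## 5. A posteriori estimator of the algebraic error

**Definition 5.1 (estimator).** *We let $(\eta^i_{\rm alg})^2$ be the sum of $\|\lambda\rho\|^2_{\mathcal K}$ over all line searches of the cycle, including the coarse solves.*

Each line search lowers the squared error by exactly $\|\lambda\rho\|_{\mathcal K}^2$. Hence (1.1) holds for all the solvers above, as in [17, Theorem 4.7], and

$$\eta^i_{\rm alg}\le\|e^i\|_{\mathcal K},\qquad \inf_{e^i\ne0}\frac{\eta_{\rm alg}^i}{\|e^i\|_{\mathcal K}}=\sqrt{1-\alpha^2}. \tag{5.1}$$

We call the estimator *asymptotically exact* if this infimum tends to one as the degrees grow. This happens if and only if $\alpha\to0$.

## 6. Main results

### 6.1. Mesh and regularity assumptions

**Assumption 6.1 (uniform refinement).** Set $h_j:=2^{-j}$. There is a finite family of simplices such that, for all $j$, each element of $\mathcal T_j$ is a translate of $h_j$ times a member of the family.

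This covers the standard uniform refinements of an arbitrary unstructured mesh $\mathcal T_0$. It implies that only finitely many *rescaled patches* $h_j^{-1}(\omega_j^{\mathbf a}-\mathbf a)$ occur, counted together with their meshes and coefficients. Since $\Omega$ is Lipschitz, each of them is star-shaped with respect to a ball and is thus a Lipschitz domain.

**Assumption 6.2 (regularity index).** The number $s\in(0,1/2)$ has the following property. Let $D$ be $\Omega$ or a rescaled patch, and let $\ell\in H^{s-1}(D)$. Then the solution $z\in H^1_0(D)$ of $\langle z,v\rangle_D=\ell(v)$ for all $v\in H^1_0(D)$ satisfies $\|z\|_{H^{1+s}(D)}\le C_D\|\ell\|_{H^{s-1}(D)}$.

This assumption only fixes an exponent and does not restrict the problem. If $\mathcal K$ is constant, it holds for every $s<1/2$; see Jerison and Kenig [12]. For piecewise constant $\mathcal K$, it holds for all sufficiently small $s>0$; see Bonito, Guermond, and Luddens [2]. The case $d=1$ is elementary.

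From now on, we fix $0<\gamma<s$. Constants denoted by $C$ or $c$, or hidden in $\lesssim$, may depend on $\Omega$, $\mathcal T_0$, $\mathcal K$, $s$, $\gamma$, and the family in Assumption 6.1. They do not depend on $J$, the degrees, the ordering of the vertices, or $\Lambda$.

### 6.2. Main results

**Theorem 6.3 (vanishing contraction factor).** *Under Assumptions 6.1 and 6.2, the V-cycle with smoother (bGS) satisfies, for all $p_0\ge1$,*

$$\alpha^2\le\frac{C}{C+p_0^{2\gamma}}.$$

By (5.1), this is equivalent to the following statement.

**Theorem 6.4 (asymptotic exactness of the estimator).** *Under Assumptions 6.1 and 6.2, the estimator of the V-cycle with smoother (bGS) satisfies, for every $u_J^i\in V_J$,*

$$\eta^i_{\rm alg}\le\|u_J-u_J^i\|_{\mathcal K}\le\big(1+Cp_0^{-2\gamma}\big)^{1/2}\eta^i_{\rm alg}.$$

The same rate can be reached when all patch problems of a level are solved in parallel.

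**Theorem 6.5 (wRAS smoothing).** *Let Assumptions 6.1 and 6.2 hold, and use the smoother (wRAS) with weights of stability constant $\Lambda$.*

(i) *The V-cycle satisfies $\alpha\le(C\Lambda)^Jp_0^{-\gamma}$.*

(ii) *If $p_0^\gamma\ge(C\Lambda)^2$, the W-cycle satisfies $\alpha\le C\Lambda p_0^{-\gamma}$ for every $J$.*

(iii) *The Bernstein weights satisfy (4.1) with $\Lambda\le C$.*

Without weights, the conclusion fails.

**Theorem 6.6 (lower bound for block-Jacobi smoothing).** *Let $d\in\{2,3\}$ and $\mathcal K=I$. Fix meshes such that some interior vertex of $\mathcal T_J$ is not a vertex of $\mathcal T_{J-1}$. However the degrees $p_0\le\dots\le p_{J-1}\le p_J$ are chosen, the V-cycle with smoother (bJ) satisfies*

$$\liminf_{p_J\to\infty}\alpha\ge\frac1d .$$

### 6.3. Additional results

**Proposition 6.7 (limit on the exponent).** *Let $d=1$, $\mathcal K=1$, $J\ge2$, and $p_j=p$ for all $j$. Let each mesh arise by halving all elements of the previous one. The V-cycle with smoother (bGS), ordered from left to right, satisfies $\alpha\ge cp^{-1/2}$.*

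*Remark 6.8 (lowest-order coarse solves).* In Theorem 6.3, one may replace step 1 by any correction in $V_0$ that reduces the component $\tilde e_0$ by a factor $\vartheta$. The remaining steps are linear and nonexpansive, so $\alpha$ increases by at most $\vartheta$. A piecewise affine solve on $\mathcal T_0$ followed by patch smoothing on $\mathcal T_0$ is a $p_0$-robust contraction [17, 21]. Thus $O(1+\log p_0)$ such steps on the coarsest mesh retain the rate $O(p_0^{-\gamma})$, and no global high-order problem has to be solved exactly.

*Remark 6.9 (Lagrange weights).* For Lagrange weights, $W_{j,\mathbf a}v$ is the interpolant of $\psi_{j,\mathbf a}v$. Hence $\Lambda$ is bounded by a multiple of the largest norm, in the $H^1$ seminorm, of the interpolation $\mathbb P_{p_j+1}\to\mathbb P_{p_j}$ on the reference simplex. We do not bound this norm for the node families used on triangles and tetrahedra. For these weights, Theorem 6.5 gives a vanishing contraction factor only under a growth condition on that norm.

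## 7. Proof of Theorems 6.3–6.5

Throughout this section,

$$q:=p_0,\qquad r:=1-s,\qquad \beta:=1-s+\gamma\in(0,1),\qquad L:=q^{(1-\beta)/2},$$

so that $L\ge1$ and $L^2q^{-s}=q^{-\gamma}$. In sections 7.1–7.6 we fix a level $j\ge1$ and write $h$, $p$, $\psi_{\mathbf a}$, $\omega_{\mathbf a}$, $V^{\mathbf a}$, $P_{\mathbf a}$. The local estimates are invariant under dilation, so we prove them for $h=1$.

### 7.1. Standard tools

Let $|\cdot|_{r,D}$ be the Slobodeckij seminorm of $H^r(D)$. We use the following facts, in which $D$ is $\Omega$, a rescaled patch, or a rescaled element. For the first two, see [9, section 1.4].

**(T1)** Multiplication by the indicator of a half-space is bounded on $H^s(D)$, uniformly in the half-space. Moreover, $|(\nabla v,g)_D|\lesssim|v|_{r,D}\|g\|_{H^s(D)}$ for $v\in H^1(D)$ and $g\in H^s(D)^d$.

**(T2)** We have $|v|_{r,D}\lesssim\|\nabla v\|_D$. If $v$ has mean zero or vanishes on a boundary face, then $\|v\|_D\lesssim|v|_{r,D}$. Extension by zero is bounded from $H_0^r(D)$ to $H^r(\mathbb R^d)$.

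**(T3)** Let $z\in H^{1+s}(D)\cap H^1_0(D)$. On a shape-regular mesh of $D$ of size $h$, there is a piecewise polynomial $z_p\in H^1_0(D)$ of degree $p$ with $\|\nabla(z-z_p)\|_D\lesssim(h/p)^s\|z\|_{H^{1+s}(D)}$. This follows by interpolation between the trivial bound on $H^1_0(D)$ and the bound of order $h/p$ on $H^2_0(D)$ from [1, 18].

We measure oscillation by the seminorms

$$\mu_{\mathbf a}(v):=h^{-s}|v|_{r,\omega_{\mathbf a}}+q^{-s}\|\nabla v\|_{\omega_{\mathbf a}},\qquad \mu(v)^2:=\sum_{\mathbf a\in\mathcal V_j}\mu_{\mathbf a}(v)^2 .$$

By (T2), $\mu_{\mathbf a}(v)\lesssim\|\nabla v\|_{\omega_{\mathbf a}}$.

### 7.2. A partition of unity that preserves the degree

Let $T\in\mathcal T_j$ have $\mathbf a$ as a vertex. Each $v\in\mathbb P_n(T)$ is a unique homogeneous polynomial of degree $n$ in the barycentric coordinates $\psi_{\mathbf b}$ of $T$. Let $\partial_{\mathbf b}$ denote the partial derivatives of this homogeneous form. We have $\nabla v=\sum_{\mathbf b}\partial_{\mathbf b}v\,\nabla\psi_{\mathbf b}$, so Euler's identity gives

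$$\partial_{\mathbf a}v=nv+(\mathbf a-x)\cdot\nabla v .$$

We denote the operator $\psi_{\mathbf a}\partial_{\mathbf a}$ by $N$ on $\mathbb P_p(T)$ and by $N'$ on $\mathbb P_{p-1}(T)$. On vector fields it acts componentwise. It multiplies the monomial $\prod_{\mathbf b}\psi_{\mathbf b}^{k_{\mathbf b}}$ by $k_{\mathbf a}$, so $\varphi(N)$ and $\varphi(N')$ are defined for every function $\varphi$ on $\mathbb N_0$.

On monomials one checks that $\partial_{\mathbf a}\varphi(N)=\varphi(N'+1)\partial_{\mathbf a}$ and that $\partial_{\mathbf b}\varphi(N)=\varphi(N')\partial_{\mathbf b}$ for $\mathbf b\neq\mathbf a$. Hence, for $v\in\mathbb P_p(T)$,

$$\nabla\varphi(N)v=\varphi(N')\nabla v+\nabla\psi_{\mathbf a}\,\big[\varphi(N'+1)-\varphi(N')\big]\big(pv+(\mathbf a-x)\cdot\nabla v\big). \tag{7.1}$$

Up to normalization, the monomials of degree $p$ form the Bernstein basis. The monomial with exponents $(k_{\mathbf b})$ is attached to the domain point $\xi=\sum_{\mathbf b}k_{\mathbf b}\mathbf b/p$, so that $k_{\mathbf a}=p\psi_{\mathbf a}(\xi)$. A continuous piecewise polynomial has exactly one coefficient per domain point. It belongs to $V^{\mathbf b}$ if and only if its coefficients vanish outside the open patch $\omega_{\mathbf b}$.

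Consider the operator that equals $\varphi(N)-\varphi(0)$ on the elements of $\omega_{\mathbf a}$ and zero elsewhere. It multiplies the coefficient at $\xi$ by $\varphi(p\psi_{\mathbf a}(\xi))-\varphi(0)$. Therefore it has the following property.

**(P)** It maps $V_j$ into $V^{\mathbf a}$, and each $V^{\mathbf b}$ into itself. If $\mathbf a$ is an interior vertex, it also maps constants into $V^{\mathbf a}$.

The choice $\varphi(k)=k/p$ gives the Bernstein weight, which we denote by $B_{\mathbf a}$.

**Lemma 7.1 (stability of the Bernstein weights).** *We have $\sum_{\mathbf a}B_{\mathbf a}=I$ and, for $v\in V_j$,*

$$\|\nabla B_{\mathbf a}v\|\lesssim\|\psi_{\mathbf a}^{1/2}\nabla v\|+p^{-1}\|\nabla v\|_{\omega_{\mathbf a}}+h^{-1}\|v\|_{\omega_{\mathbf a}} .$$

*Proof.* The first claim follows from $\sum_{\mathbf a}\psi_{\mathbf a}=1$. By (7.1), on each element $T$ of the patch,

$$\nabla B_{\mathbf a}v=p^{-1}N'\nabla v+\nabla\psi_{\mathbf a}\big(v+p^{-1}(\mathbf a-x)\cdot\nabla v\big).$$

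It remains to show that $\|N'g\|_T\lesssim p\|\psi_{\mathbf a}^{1/2}g\|_T$ for $g\in\mathbb P_n(T)$, $n=p-1$.

Write $x=\mathbf a+t(y-\mathbf a)$ with $y$ in the face opposite to $\mathbf a$. Then $\psi_{\mathbf a}=1-t$ and $N'g=(1-t)(ng-t\,\partial_tg)$, and the volume element is proportional to $t^{d-1}\,dt\,dy$. Expansion in the Jacobi polynomials for the weight $w=t^{d-1}(1-t)$ gives

$$\int_0^1t(1-t)\,|\partial_tg|^2\,w\,dt\le n(n+d+1)\int_0^1g^2\,w\,dt .$$

Since $t^2(1-t)^2t^{d-1}\le t(1-t)w$, the claim follows. ∎

This proves Theorem 6.5(iii). It also gives

$$|\langle v,z\rangle|=\Big|\sum_{\mathbf a}\langle B_{\mathbf a}v,P_{\mathbf a}z\rangle\Big|\lesssim\big(\|\nabla v\|+h^{-1}\|v\|\big)\Big(\sum_{\mathbf a}\|P_{\mathbf a}z\|^2_{\mathcal K}\Big)^{1/2} \tag{7.2}$$

for $v\in V_j$ and $z\in H^1_0(\Omega)$. Estimate (7.2) is known from the decomposition in [21]; see also the bubble transform of Falk and Winther [8]. The additional information in Lemma 7.1 is the factor $\psi_{\mathbf a}^{1/2}$.

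### 7.3. A localized energy

Let $T$ be as above, with $h=1$. For $\tau\ge0$, set $\theta_\tau:=1-(1-\mathrm e^{-\tau})\psi_{\mathbf a}$, which takes values in $[\mathrm e^{-\tau},1]$. Let $\Phi_\tau:T\to T$ multiply the coordinate $\psi_{\mathbf a}$ by $\mathrm e^{-\tau}$ and then divide all barycentric coordinates by $\theta_\tau$. By homogeneity,

$$\mathrm e^{-\tau N'}g=U_\tau g:=\theta_\tau^{\,p-1}\,(g\circ\Phi_\tau)\qquad\forall g\in\mathbb P_{p-1}(T). \tag{7.3}$$

The operator $U_\tau$ is defined on all of $L^2(T)$.

The bijections $\Phi_\tau$ form the flow of the vector field $\psi_{\mathbf a}(x)(x-\mathbf a)$. By Gronwall's lemma, $\Phi_\tau$ and its inverse have Lipschitz constants at most $\mathrm e^{C\tau}$. So there is $c_0\geq0$, depending only on the element shapes, such that $g\mapsto g\circ\Phi_\tau$ has norm at most $\mathrm e^{c_0\tau}$ on $L^2(T)$ and on $H^s(T)$.

The function $\theta_\tau^{p-1}$ is monotone in $\psi_{\mathbf a}$ and has values in $[0,1]$. Thus $\theta_\tau^{p-1}=\int_0^1\mathbf 1_{\{\theta_\tau^{p-1}>t\}}\,dt$ is an average of indicators of half-spaces. By (T1), uniformly in $p$,

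$$\|U_\tau\|_{L^2(T)\to L^2(T)}+\|U_\tau\|_{H^s(T)\to H^s(T)}\lesssim\mathrm e^{c_0\tau}. \tag{7.4}$$

We now fix

$$\kappa:=(2c_0+1)\frac pq,\qquad \varphi(k):=\Big(\frac{k+\kappa}{p}\Big)^\beta .$$

Since $p\ge q$, we have $\kappa-c_0\ge\max\{1,\kappa/2\}$. Let $M_{\mathbf a}$ be the operator of property (P) for this $\varphi$. For piecewise polynomials $u,v$ of degree $p$, define

$$Q_{\mathbf a}(u,v):=\sum_{T\subset\overline{\omega_{\mathbf a}}}\big(\mathcal K\nabla u,\varphi(N')\nabla v\big)_T .$$

**Lemma 7.2 (properties of $Q_{\mathbf a}$).** *The quantity $[v]_{\mathbf a}:=Q_{\mathbf a}(v,v)^{1/2}$ is a seminorm. For continuous piecewise polynomials $u,v$ of degree $p$,*

$$\|\psi_{\mathbf a}^{1/2}\nabla v\|\lesssim[v]_{\mathbf a}, \tag{7.5}$$

$$|Q_{\mathbf a}(u,v)|\lesssim[u]_{\mathbf a}[v]_{\mathbf a}, \tag{7.6}$$

$$|\langle u,M_{\mathbf a}v\rangle-Q_{\mathbf a}(u,v)|\lesssim L^2\mu_{\mathbf a}(u)\big(\mu_{\mathbf a}(v)+h^{-1}\|v\|_{\omega_{\mathbf a}}\big). \tag{7.7}$$

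*Proof.* On each element, $\mathcal K^{1/2}$ is constant and commutes with $\varphi(N')$. For (7.5) and (7.6), it therefore suffices to consider scalar functions $g\in\mathbb P_{p-1}(T)$.

*Proof of (7.5).* We use (7.3), the bound $\mathrm e^{-(\kappa-c_0)\tau}\le\mathrm e^{-\tau}\le\theta_\tau$, and Young's inequality:

$$\big(g,\mathrm e^{-\tau(N'+\kappa)}g\big)_T\le\big(\theta_\tau^p|g|,\ \mathrm e^{-c_0\tau}|g\circ\Phi_\tau|\big)_T\le\tfrac12\|\theta_\tau^pg\|_T^2+\tfrac12\|g\|_T^2 .$$

Hence

$$\big(g,g-\mathrm e^{-\tau(N'+\kappa)}g\big)_T\ge\tfrac12\int_T(1-\theta_\tau^{2p})\,g^2\ge0. \tag{7.8}$$

For $\tau\le1/p$, we have $\theta_\tau^{2p}\le\mathrm e^{-p\tau\psi_{\mathbf a}}\le1-p\tau\psi_{\mathbf a}/2$. The operator $N'+\kappa$ is diagonalizable with positive eigenvalues, so

$$\varphi(N')=\frac{\beta\,p^{-\beta}}{\Gamma(1-\beta)}\int_0^\infty\big(I-\mathrm e^{-\tau(N'+\kappa)}\big)\,\tau^{-1-\beta}\,d\tau .$$

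By (7.8) we may discard $\tau>1/p$, which gives

$$(g,\varphi(N')g)_T\gtrsim p^{1-\beta}\int_0^{1/p}\tau^{-\beta}d\tau\;\|\psi_{\mathbf a}^{1/2}g\|_T^2\gtrsim\|\psi_{\mathbf a}^{1/2}g\|_T^2 .$$

This proves (7.5). In particular the quadratic form is nonnegative, so $[\cdot]_{\mathbf a}$ is a seminorm.

*Proof of (7.6).* Dividing (7.8) by $\tau$ and letting $\tau\to0$ shows that $N'+\kappa$ is accretive in $L^2(T)$. By Kato [13], the numerical range of the $\beta$th power of a maximal accretive operator lies in the sector $|\arg z|\le\beta\pi/2$. The Cauchy–Schwarz inequality for sectorial forms [14, section VI.1.2] then gives

$$|(g,\varphi(N')g')_T|\le\big(1+\tan\tfrac{\beta\pi}2\big)\,(g,\varphi(N')g)_T^{1/2}\,(g',\varphi(N')g')_T^{1/2}.$$

Summing over components and elements proves (7.6).

*Proof of (7.7).* By (7.1), the contribution of $T$ to $\langle u,M_{\mathbf a}v\rangle-Q_{\mathbf a}(u,v)$ is

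$$\big(\mathcal K\nabla u\cdot\nabla\psi_{\mathbf a},\ Z\big(v+p^{-1}(\mathbf a-x)\cdot\nabla v\big)\big)_T-\varphi(0)\langle u,v\rangle_T, \tag{7.9}$$

where

$$Z:=p\big[\varphi(N'+1)-\varphi(N')\big]=\frac{\beta\,p^{1-\beta}}{\Gamma(1-\beta)}\int_0^1\!\!\int_0^\infty\tau^{-\beta}\mathrm e^{-(\kappa+t)\tau}\,U_\tau\,d\tau\,dt .$$

The integral extends $Z$ to $L^2(T)$, so we may apply it to the two summands separately. By (7.4), its norm on $L^2(T)$ and on $H^s(T)$ is at most $Cp^{1-\beta}(\kappa/2)^{\beta-1}\lesssim L^2$. Also $\varphi(0)\lesssim q^{-\beta}=L^2q^{-1}$.

Using (T1) for the term containing $Zv$, we bound the modulus of (7.9) by

$$CL^2\big(|u|_{r,T}\|v\|_{H^s(T)}+q^{-1}\|\nabla u\|_T\|\nabla v\|_T\big).$$

Since $s<r$ and $q^{-1}\le q^{-2s}$, this proves (7.7). ∎

The form $Q_{\mathbf a}$ is not symmetric. The purpose of the fractional power $\beta<1$ is to obtain (7.6) nevertheless.

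### 7.4. Properties of the patch problems

**Lemma 7.3 (local estimates).** *For $v\in V_j$ and $\mathbf a,\mathbf b\in\mathcal V_j$,*

$$\mu_{\mathbf a}(P_{\mathbf b}v)+h^{-1}\|P_{\mathbf b}v\|\lesssim\mu_{\mathbf b}(v), \tag{7.10}$$

$$[v]_{\mathbf a}\lesssim L\mu_{\mathbf a}(v)\qquad\text{if }P_{\mathbf a}v=0, \tag{7.11}$$

$$[P_{\mathbf b}v]_{\mathbf a}\lesssim[v]_{\mathbf a}+L\big(\mu_{\mathbf a}(v)+\mu_{\mathbf b}(v)\big). \tag{7.12}$$

Together with (7.5), estimate (7.11) is a discrete Caccioppoli inequality on a single patch. Estimate (7.12) shows that the resulting gain survives later solves on other patches.

*Proof.* Set $\rho:=P_{\mathbf b}v$. For $\ell\in H^{s-1}(\omega_{\mathbf b})$, let $z$ be as in Assumption 6.2, and let $z_p\in V^{\mathbf b}$ be as in (T3). Since $\langle z_p,\rho-v\rangle=0$,

$$\ell(\rho)=\langle z-z_p,\rho-v\rangle_{\omega_{\mathbf b}}+\langle z,v\rangle_{\omega_{\mathbf b}}\lesssim\big(p^{-s}\|\nabla v\|_{\omega_{\mathbf b}}+|v|_{r,\omega_{\mathbf b}}\big)\|\ell\|_{H^{s-1}(\omega_{\mathbf b})} .$$

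Here we used $\|\nabla\rho\|\lesssim\|\nabla v\|_{\omega_{\mathbf b}}$, and (T1) on each element. By duality and (T2), $\|\rho\|_{H^r(\mathbb R^d)}\lesssim\mu_{\mathbf b}(v)$. This gives (7.10).

For (7.11), let $\bar v$ be the mean of $v$ over $\omega_{\mathbf a}$ if $\mathbf a$ is interior, and let $\bar v:=0$ otherwise. In the latter case, $v$ vanishes on a boundary face of the patch. In both cases (T2) gives $\|v-\bar v\|_{\omega_{\mathbf a}}\lesssim\mu_{\mathbf a}(v)$, and (P) gives $M_{\mathbf a}(v-\bar v)\in V^{\mathbf a}$. Thus $\langle v,M_{\mathbf a}(v-\bar v)\rangle=0$, and (7.7) yields $[v]_{\mathbf a}^2\lesssim L^2\mu_{\mathbf a}(v)^2$.

For (7.12), property (P) gives $M_{\mathbf a}\rho\in V^{\mathbf b}$, so $\langle\rho-v,M_{\mathbf a}\rho\rangle=0$. By (7.6), (7.7), and (7.10),

$$[\rho]_{\mathbf a}^2=Q_{\mathbf a}(v,\rho)+Q_{\mathbf a}(\rho-v,\rho)\lesssim[v]_{\mathbf a}[\rho]_{\mathbf a}+L^2\big(\mu_{\mathbf a}(v)+\mu_{\mathbf b}(v)\big)^2 .$$

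Young's inequality concludes the proof. ∎

### 7.5. Properties of the levelwise error components

Let $\Pi_m$ be the $L^2$-orthogonal projection onto $\mathbb P_1(\mathcal T_m)\cap H^1_0(\Omega)$.

**Lemma 7.4 (oscillation).** *Let $e\in V_j$ with $e\perp V_{j-1}$. Then $\mu(e)\lesssim q^{-s}\|e\|_{\mathcal K}$ and*

$$\|\nabla\Pi_me\|+h_m^{-1}\|e-\Pi_me\|\lesssim2^{-s(j-m)}q^{-s}\|e\|_{\mathcal K},\qquad0\le m\le j. \tag{7.13}$$

*Proof.* The Aubin–Nitsche argument, with Assumption 6.2 on $\Omega$ and (T3) for $V_{j-1}$, gives

$$\|e\|_{H^r(\Omega)}\lesssim(h_j/q)^s\|e\|_{\mathcal K}.$$

The first claim follows because $\sum_{\mathbf a}|e|^2_{r,\omega_{\mathbf a}}\le(d+1)|e|^2_{r,\Omega}$.

Next, $h_m^{-1}\|e-\Pi_me\|\lesssim h_m^{-s}\|e\|_{H^r(\Omega)}$. By the inverse inequality, the same bound holds for $\|\nabla(\Pi_m-\Pi_{m-1})e\|$, where $\Pi_{-1}:=0$. Summing a geometric series gives (7.13). ∎

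### 7.6. One Gauss–Seidel sweep

Let $<$ be the order of the vertices in (bGS). Let $E_j$ be the corresponding product of the operators $I-P_{\mathbf b}$, so that a sweep maps the error $e$ to $E_je$.

**Lemma 7.5 (smoothing property).** *Let $e\in V_j$ with $e\perp V_{j-1}$. Then*

$$\|\nabla E_je\|+h_j^{-1}\|e-E_je\|\lesssim q^{-\gamma}\|e\|_{\mathcal K}.$$

*Proof.* We have $E_je=e-\sum_{\mathbf b}\rho_{\mathbf b}$, where $\rho_{\mathbf b}=P_{\mathbf b}(e-\sum_{\mathbf c<\mathbf b}\rho_{\mathbf c})$. We measure distances between vertices in the edge graph of $\mathcal T_j$. Two patches intersect only if their vertices are at distance at most one.

*Step 1: the corrections oscillate.* We claim that

$$\sum_{\mathbf b}\mu_{\mathbf b}(\rho_{\mathbf b})^2\lesssim L^2\mu(e)^2. \tag{7.14}$$

Equip $X:=\prod_{\mathbf b}V^{\mathbf b}$ with the norm $\|x\|_X^2:=\sum_{\mathbf b}\|x_{\mathbf b}\|_{\mathcal K}^2$, and define $(\mathbb Lx)_{\mathbf b}:=P_{\mathbf b}\sum_{\mathbf c<\mathbf b}x_{\mathbf c}$. Then $(I+\mathbb L)\rho=y$ with $y_{\mathbf b}:=P_{\mathbf b}e$. The classical identity

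$$((I+\mathbb L)x,x)_X=\tfrac12\|x\|_X^2+\tfrac12\Big\|\sum_{\mathbf b}x_{\mathbf b}\Big\|_{\mathcal K}^2$$

shows that $\|(I+\mathbb L)^{-1}\|\le2$. Let $n\lesssim1$ bound the number of vertices within distance two of any given vertex, itself included. We write

$$\rho=\sum_{k=0}^{n-1}(-\mathbb L)^ky+(I+\mathbb L)^{-1}(-\mathbb L)^ny. \tag{7.15}$$

The component $(\mathbb L^ky)_{\mathbf b}$ is the sum of the functions $v_k:=P_{\mathbf b_k}\cdots P_{\mathbf b_0}e$ over all edge paths $\mathbf b_0<\dots<\mathbf b_k=\mathbf b$. For $k\le n$, only boundedly many such paths start or end at a given vertex. Moreover, (7.10) gives

$$\mu_{\mathbf a}(v_k)\lesssim\mu_{\mathbf b_0}(e)\qquad\text{for all }\mathbf a\text{ and all }k\le n. \tag{7.16}$$

So the first sum in (7.15) satisfies the bound (7.14).

Now consider a path with $k=n$. Its $n+1$ vertices are distinct, so some $\mathbf b_m$ is at distance at least three from $\mathbf b_n$. Let $\mathbf a$ be within distance one of $\mathbf b_n$. Then $\omega_{\mathbf a}\cap\omega_{\mathbf b_m}=\emptyset$, and so $[v_m]_{\mathbf a}=0$. Applying (7.12) and (7.16) $n-m$ times gives $[v_n]_{\mathbf a}\lesssim L\mu_{\mathbf b_0}(e)$.

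The hat functions of these vertices $\mathbf a$ sum to one on $\omega_{\mathbf b_n}$. Hence (7.5) gives $\|\nabla v_n\|\lesssim L\mu_{\mathbf b_0}(e)$, and therefore $\|\mathbb L^ny\|_X\lesssim L\mu(e)$. Since $\mu_{\mathbf b}(\cdot)\lesssim\|\cdot\|_{\mathcal K}$, the last term in (7.15) also satisfies the bound, and (7.14) follows.

*Step 2: the remaining error is small.* Fix $\mathbf a$, and set

$$m_{\mathbf a}:=\sum_{\operatorname{dist}(\mathbf c,\mathbf a)\le2}\big(\mu_{\mathbf c}(e)+\mu_{\mathbf c}(\rho_{\mathbf c})\big).$$

Let $w$ be any intermediate error of the sweep. Applying (7.10) to $\rho_{\mathbf c}=P_{\mathbf c}\rho_{\mathbf c}$ shows that $\mu_{\mathbf b}(w)\lesssim m_{\mathbf a}$ whenever $\operatorname{dist}(\mathbf b,\mathbf a)\le1$.

Directly after the solve at $\mathbf a$, we have $P_{\mathbf a}w=0$, so $[w]_{\mathbf a}\lesssim Lm_{\mathbf a}$ by (7.11). Afterwards, only the solves at the boundedly many neighbors of $\mathbf a$ change $w$ on $\omega_{\mathbf a}$. By (7.12), each of them preserves this bound up to a constant factor. Thus $[E_je]_{\mathbf a}\lesssim Lm_{\mathbf a}$. By (7.5) and (7.14),

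$$\|\nabla E_je\|^2=\sum_{\mathbf a}\|\psi_{\mathbf a}^{1/2}\nabla E_je\|^2\lesssim L^2\sum_{\mathbf a}m_{\mathbf a}^2\lesssim L^4\mu(e)^2 .$$

Finite overlap, (7.10), and (7.14) also give $h^{-1}\|e-E_je\|\lesssim L\mu(e)$. We conclude with Lemma 7.4 and $L^2q^{-s}=q^{-\gamma}$. ∎

### 7.7. Proof of Theorems 6.3 and 6.4

The summation over the levels uses standard ideas of subspace correction theory [4, 23], arranged so that the factor $q^{-\gamma}$ is retained.

Let $E_0$ be the orthogonal projection of $V_J$ onto the orthogonal complement of $V_0$. The error operator of the cycle is $E:=E_J\cdots E_0$. For $v\in V_J$, define

$$z_J:=v,\qquad z_{j-1}:=E_j^*z_j,\qquad\delta_j^2:=\|z_j\|_{\mathcal K}^2-\|z_{j-1}\|^2_{\mathcal K}\qquad(0\le j\le J).$$

Then $\sum_j\delta_j^2=\|v\|_{\mathcal K}^2-\|E^*v\|_{\mathcal K}^2$.

For $j\ge1$, $E_j^*$ is the sweep in reverse order. Let $\sigma_{\mathbf b}$ be its corrections when applied to $z_j$. Then

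$$\delta_j^2=\sum_{\mathbf b}\|\sigma_{\mathbf b}\|_{\mathcal K}^2,\qquad z_j-z_{j-1}=\sum_{\mathbf b}\sigma_{\mathbf b},\qquad P_{j,\mathbf b}z_j=\sigma_{\mathbf b}+P_{j,\mathbf b}\sum_{\mathbf c>\mathbf b}\sigma_{\mathbf c}.$$

Finite overlap gives

$$\|z_j-z_{j-1}\|^2_{\mathcal K}+\sum_{\mathbf b}\|P_{j,\mathbf b}z_j\|_{\mathcal K}^2\lesssim\delta_j^2 .$$

For $j=0$, $\delta_0$ is the norm of the projection of $z_0$ onto $V_0$. Writing $z_j=z_m+(z_j-z_m)$, and using (7.2) if $m\geq1$, we obtain

$$|\langle x,z_j\rangle|\lesssim\big(\|\nabla x\|+h_m^{-1}\|x\|\big)\sum_{k=m}^j\delta_k\qquad\forall x\in V_m,\quad0\le m\le j. \tag{7.17}$$

Now decompose $e\in V_J$ as in (3.1). We have $E_0\tilde e_0=0$, and $E_m\tilde e_j=\tilde e_j$ for $m<j$. Hence

$$\langle Ee,v\rangle=\sum_{j=1}^J\langle E_j\tilde e_j,z_j\rangle .$$

For fixed $j$, write $E_j\tilde e_j=\sum_{m=0}^jx_m$, where $x_m\in V_m$ is given by

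$$x_m:=(\Pi_m-\Pi_{m-1})\tilde e_j\quad(m<j),\qquad x_j:=E_j\tilde e_j-\Pi_{j-1}\tilde e_j .$$

Lemmas 7.4 and 7.5 give

$$\|\nabla x_m\|+h_m^{-1}\|x_m\|\lesssim2^{-s(j-m)}q^{-\gamma}\|\tilde e_j\|_{\mathcal K}.$$

We insert this in (7.17) and exchange the sums over $m$ and $k$:

$$|\langle E_j\tilde e_j,z_j\rangle|\lesssim q^{-\gamma}\|\tilde e_j\|_{\mathcal K}\sum_{k=0}^j2^{-s(j-k)}\delta_k .$$

The Cauchy–Schwarz inequality and Young's convolution inequality yield

$$\langle e,E^*v\rangle^2\le Cq^{-2\gamma}\|e\|^2_{\mathcal K}\big(\|v\|_{\mathcal K}^2-\|E^*v\|_{\mathcal K}^2\big).$$

Taking $e=E^*v$ and rearranging gives $\|E^*v\|_{\mathcal K}^2\le C(C+q^{2\gamma})^{-1}\|v\|_{\mathcal K}^2$. Since $\alpha=\|E\|=\|E^*\|$, Theorem 6.3 follows. Theorem 6.4 then follows from (5.1). ∎

### 7.8. Proof of Theorem 6.5

Part (iii) is Lemma 7.1. For the other parts, let

$$R_j:=I-\sum_{\mathbf a}W_{j,\mathbf a}P_{j,\mathbf a}$$

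be the error operator of a wRAS step with step-size one. By (4.1), the Friedrichs inequality on patches, and finite overlap, $\|R_j\|\lesssim\Lambda$.

Let $e\in V_j$ with $e\perp V_{j-1}$, and set $w_{\mathbf a}:=e-P_{j,\mathbf a}e$. Since the weights sum to the identity,

$$R_je=\Pi_je+\sum_{\mathbf a}W_{j,\mathbf a}(w_{\mathbf a}-\Pi_je).$$

We have $P_{j,\mathbf a}w_{\mathbf a}=0$. Thus (7.5), (7.10), and (7.11) give

$$\|\psi_{j,\mathbf a}^{1/2}\nabla w_{\mathbf a}\|+p_j^{-1}\|\nabla w_{\mathbf a}\|_{\omega_j^{\mathbf a}}+h_j^{-1}\|w_{\mathbf a}-e\|\lesssim L\mu_{\mathbf a}(e).$$

By (4.1), finite overlap, and Lemma 7.4,

$$\|R_je\|_{\mathcal K}\lesssim\Lambda\big(L\mu(e)+\|\nabla\Pi_je\|+h_j^{-1}\|e-\Pi_je\|\big)\lesssim\Lambda q^{-\gamma}\|e\|_{\mathcal K}.$$

Steps on levels up to $j$ depend only on the projection of the error onto $V_j$, and they change only this projection. Before the smoothing step on level $j$, write this projection as $w+e$, with $w\in V_{j-1}$ and $e\perp V_{j-1}$. Let $w^+$ be the projection after the step. The line search does at least as well as the step-size one, so there is $C_1\ge1$ with

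$$\|w^+\|_{\mathcal K}\le\|R_j(w+e)\|_{\mathcal K}\le C_1\Lambda\big(\|w\|_{\mathcal K}+q^{-\gamma}\|e\|_{\mathcal K}\big). \tag{7.18}$$

In the V-cycle, $e=\tilde e_j$ on level $j$, and $w=0$ on level one. Iterating (7.18) gives

$$\alpha\le\sum_{k=1}^J(C_1\Lambda)^kq^{-\gamma}\le(2C_1\Lambda)^Jq^{-\gamma}.$$

For the W-cycle, let $\alpha_j$ be the contraction factor on $V_j$ of the cycle of level $j$. Then $\alpha_0=0$, and (7.18) gives $\alpha_j\le C_1\Lambda(\alpha_{j-1}^2+q^{-\gamma})$. If $q^\gamma\ge(2C_1\Lambda)^2$, induction yields $\alpha_j\le2C_1\Lambda q^{-\gamma}$ for all $j$. ∎

## 8. Proof of the lower bounds

### 8.1. Proof of Theorem 6.6

We work on level $J$ and set

$$p:=p_J,\qquad A:=\sum_{\mathbf b\in\mathcal V_J}P_{J,\mathbf b},\qquad Y:=\mathbb P_p(\mathcal T_{J-1})\cap H_0^1(\Omega).$$

In this proof, constants may depend on the fixed meshes. If $e\in V_J$ is orthogonal to $Y$, all corrections below level $J$ vanish, and the new error has the form $e-\lambda Ae$. We construct two functions orthogonal to $Y$ on which $A$ acts differently. Let $\mathbf a$ be an interior vertex of $\mathcal T_J$ that is not in $\mathcal V_{J-1}$.

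*Step 1: an eigenfunction with eigenvalue $d+1$.* Every function in $V_J$ that vanishes on all element boundaries satisfies $Ae=(d+1)e$. An element of $\mathcal T_{J-1}$ containing $\mathbf a$ has at least two children. It therefore supports at least $2\binom{p-1}{d}$ independent functions of this kind. Orthogonality to $Y$ imposes at most $\binom{p+d}d$ conditions on them. For large $p$, we thus find $e_2\perp Y$ with $\|\nabla e_2\|=1$ and $Ae_2=(d+1)e_2$.

*Step 2: a profile seen by only $d-1$ patches.* Let $\sigma:=\{\mathbf a\}$ if $d=2$, and let $\sigma$ be an edge with endpoint $\mathbf a$ if $d=3$. Place the origin at $\mathbf a$ and, for $d=3$, the positive $x_3$-axis along $\sigma$. Set $\varrho:=(x_1^2+x_2^2)^{1/2}$ and

$$u(x):=g(\log\varrho)\,\chi(x_3),\qquad 0\neq g\in C_c^\infty(\mathbb R),\qquad\chi\in C_c^\infty(1,2),\quad\|\chi\|_{L^2}=1,$$

where $\chi$ is omitted for $d=2$. With norms taken over the whole space,

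$$\|\nabla u\|\ge\sqrt{2\pi}\,\|g'\|,\qquad\|\varrho\Delta u\|\le\sqrt{2\pi}\,\|g''\|+\|\varrho\,g(\log\varrho)\chi''\| .$$

Fix $\varepsilon>0$. By dilating $g$ and then translating it far to the left, we achieve $\|\varrho\Delta u\|\le\varepsilon\|\nabla u\|$. The same inequality holds for $u_\delta:=u(\cdot/\delta)$. If the translation is large enough and $\delta$ is small, every circle around $\sigma$ in the support of $u_\delta$ meets every element containing $\sigma$.

Let $\mathbf b$ be a vertex not in $\sigma$. At least three elements contain $\sigma$, and at most two of them contain $\mathbf b$. Hence each $v\in V_J^{\mathbf b}$ vanishes somewhere on each of these circles. The Poincaré inequality on circles gives $\|v/\varrho\|_{\operatorname{supp}u_\delta}\le2\pi\|\nabla v\|$. Integration by parts then shows that $\|\nabla P_{J,\mathbf b}u_\delta\|\le2\pi\varepsilon\|\nabla u_\delta\|$. Since $\sigma$ has $d-1$ vertices,

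$$\langle Au_\delta,u_\delta\rangle\le(d-1+C\varepsilon^2)\|\nabla u_\delta\|^2. \tag{8.1}$$

We now set $\delta:=p^{-3/2}$ and let $p\to\infty$ with $u$ fixed. Constants in Steps 3 and 4 may depend on $u$.

*Step 3: the fine space resolves $u_\delta$.* Let $\mathbf b_1,\dots,\mathbf b_n$ be the neighbors of $\mathbf a$. On $\omega_J^{\mathbf a}$ we have $x=\sum_k\psi_{\mathbf b_k}\mathbf b_k$. For small $\delta$, it follows that

$$u_\delta=\psi_{\mathbf a}\,G(\psi_{\mathbf b_1},\dots,\psi_{\mathbf b_n}),\qquad G(t):=\frac{u\big(\delta^{-1}\sum_kt_k\mathbf b_k\big)\,\zeta\big(\delta^{-1}\sum_kt_k\big)}{1-\sum_kt_k},$$

where $\zeta\in C_c^\infty(\mathbb R)$ is fixed and equals one on a sufficiently large interval around zero.

On $[0,1]^n$, the function $G$ is supported where all $t_k\lesssim\delta$, and its derivatives of order $m$ are $O(\delta^{-m})$. After the substitution $t_k=\sin^2(\vartheta_k/2)$, the derivatives of order $m$ are $O(\delta^{-m/2})=O(p^{3m/4})$.

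Truncate the tensor Chebyshev series of $G$ at degree $\lfloor(p-1)/n\rfloor$ in each variable. Since $m$ is arbitrary, the truncation error in $C^1([0,1]^n)$ decays faster than any power of $p$. Replacing $G$ by its truncation gives $u_p\in V_J$ with $\|\nabla(u_\delta-u_p)\|=o(\|\nabla u_\delta\|)$.

*Step 4: the coarse space does not see $u_\delta$.* Let $T'\in\mathcal T_{J-1}$ contain $\mathbf a$. Since $\mathbf a$ is not a vertex of $T'$, every point of $T'$ near $\mathbf a$ is the midpoint of a segment in $T'$ of fixed length and direction. The orthonormal Legendre polynomials are uniformly bounded on $[-\frac12,\frac12]$, so

$$\max_{|t|\le1/2}|w(t)|^2\lesssim p\,\|w\|^2_{(-1,1)}\qquad\forall w\in\mathbb P_p.$$

Applying this along the segments gives

$$\|\nabla v\|^2_{\operatorname{supp}u_\delta}\lesssim p\,\delta\,\|\nabla v\|^2=p^{-1/2}\|\nabla v\|^2\qquad\forall v\in Y.$$

Thus the projection of $u_\delta$ onto $Y$ has norm $o(\|\nabla u_\delta\|)$.

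*Step 5: conclusion.* Subtract from $u_p$ its projection onto $Y$. By (8.1), Steps 3 and 4, and $\|A\|\le d+1$, the result has Rayleigh quotient at most $d-1+C\varepsilon^2+o(1)$. For small $\varepsilon$ and large $p$, this is less than $d+1$. Removing the component along $e_2$ therefore leaves a nonzero function and does not increase the quotient. After normalization, we obtain $e_1\in V_J$, orthogonal to $Y$ and to $e_2$, with

$$\nu:=\langle Ae_1,e_1\rangle\le d-1+C\varepsilon^2+o(1).$$

Set $M:=d+1$ and $e:=(\sqrt M\,e_1+\sqrt\nu\,e_2)/\sqrt{M+\nu}$, which has norm one. Projecting onto $e_1$ and $e_2$ gives, for every $\lambda\in\mathbb R$,

$$\|\nabla(e-\lambda Ae)\|^2\ge\frac{M(1-\lambda\nu)^2+\nu(1-\lambda M)^2}{M+\nu}\ge\Big(\frac{M-\nu}{M+\nu}\Big)^2 .$$

Letting $p\to\infty$ and then $\varepsilon\to0$ yields $\liminf\alpha\ge1/d$. ∎

### 8.2. Proof of Proposition 6.7

Take an element of $\mathcal T_{J-1}$ whose left endpoint $\mathbf b$ is interior, and let $\mathbf a$ be its midpoint. Set $\psi:=\psi_{J,\mathbf a}$, and let $e$ be $\psi$ minus its projection onto $V_{J-1}$.

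The function $e$ is supported in this element. There, $e'$ is a rescaled tail, starting at degree $p$, of the Legendre series of the sign function. The normalized coefficients of odd degree $k$ in this series are of exact order $1/k$. Hence

$$t:=\|e'\|^2/\|\psi'\|^2\gtrsim1/p .$$

Moreover, $\|e'\|^2=(e',\psi')=e(\mathbf a)\|\psi'\|^2$, so $e(\mathbf a)=t$. All other vertex values of $e$ vanish.

Only the sweep on level $J$ acts on $e$. Each patch solve replaces the error on the patch by the affine function with the same endpoint values. The vertex values to the left of $\mathbf b$ therefore remain zero, while the solve at $\mathbf b$ produces a value of at least $ct$ there. Later solves do not change these values. The final error thus has energy norm at least

$$c\,t\,h_J^{-1/2}\gtrsim t\|\psi'\|=\sqrt t\,\|e'\|\gtrsim p^{-1/2}\|e'\| .\qquad∎$$

## 9. Conclusions and future work

On uniformly refined simplicial meshes with a piecewise constant diffusion tensor, raising the degree on all levels can make the estimator of an a-posteriori-steered multigrid method asymptotically exact. One block Gauss–Seidel sweep per level achieves this uniformly in the number of levels. For a constant tensor, the contraction factor decays with any exponent below $1/2$, and no exponent above $1/2$ holds in general. Parallel smoothing with Bernstein weights has the same rate, for V-cycles of fixed depth and for W-cycles with large $p_0$. Block-Jacobi smoothing is not asymptotically exact for the Laplacian in two and three dimensions, despite its optimal step-sizes.

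Several questions remain open. We have not treated graded meshes, nor shown that the wRAS V-cycle bound is independent of $J$. The experiments in [17, Table 5] that prompted this work use Lagrange weights, a lowest-order coarse space, and an adaptive number of smoothing steps, and our theorems do not cover that combination. Finally, we have not decided whether the exponent $1/2$ is attained, or whether it is also the limit for $d\ge2$.
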